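# On HyperLTL Verification, Periodic Opponents, and the Limits of Learning in Games under Partial Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** Beutner and Finkbeiner verify HyperLTL formulas with a game in which each trace is built by one player, who sees only the traces quantified earlier. Their game is sound, decidable, and complete for $\exists^*\forall^*$ formulas. We ask how far the opponents, i.e., the universal players, can be weakened without losing soundness. We show that it suffices to beat *periodic* opponents, who answer ultimately periodic paths with ultimately periodic paths. For $\forall^*\exists^*$ prefixes on systems with distinct state labels, no restriction that is independent of the formula's body gives a stronger sound game. Periodic opponents can be learned. This makes the game complete for every quantifier prefix, without prophecies, if the body is unaffected by finite changes and the system is strongly connected and aperiodic. We then determine for which prefixes the new game can be solved. It is decidable for $\exists^*\forall^*\exists^*\forall^*$ and $\Pi^0_2$-hard for every other prefix. For prefixes that contain $\forall\exists\forall\exists\forall\exists$, it is $\Sigma^1_1$-hard, and some instances are won only by strategies that are not hyperarithmetical. These lower bounds hold on finite arenas with hierarchical information.

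## I. Introduction

HyperLTL [2] relates several executions of a system by quantifying over traces. Consider the formula

$$\forall\pi_1.\,\exists\pi_2.\ \mathsf{FG}\,(a_{\pi_2}\leftrightarrow \mathsf X\,a_{\pi_1}).\tag{Pred}$$

It asks for a trace $\pi_2$ that eventually runs one step ahead of $\pi_1$, and it holds on a system that can set $a$ freely. No procedure can build $\pi_2$ online for every $\pi_1$, since the next letter of $\pi_1$ may always contradict the prediction. However, a false $\forall\exists$ formula on a finite system has an ultimately periodic counterexample, called a *lasso*. It is therefore enough to predict lassos, and a single procedure predicts each lasso from some point on. This paper studies how far that observation carries.

*Game-Based Verification.* In game-based verification [3], [4], players build the quantified traces step by step. Beutner and Finkbeiner [1] extended the method to arbitrary prefixes by letting each player see only the traces quantified up to its own. They proved three results about their game. A win of the existential players implies the formula. The winner is decidable, because information is hierarchical. The game is complete for $\exists^*\forall^*$.

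For other prefixes, the established remedy for incompleteness is to add prophecies, which announce facts about the future. Winter and Zimmermann [5] showed that $\omega$-regular prophecies make a closely related game complete for all prefixes.

*Periodic Opponents.* The game of [1] also restricts what the *universal* players see. This has no effect in [1], where the existential players must beat all strategies. It starts to matter once the opponents are weakened. We call an opponent *periodic* if it plays a lasso whenever all paths it observes are lassos. Beating periodic opponents is sound for every prefix (Theorem 1).

There is a limit to such restrictions (Theorem 2). For $\forall^*\exists^*$ on systems with distinct state labels, ours gives the strongest sound game among all restrictions that do not depend on the body. For every other prefix, restricting the opponents to finite memory, or to any countable set of strategies, is unsound.

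*Completeness without Prophecies.* Against periodic opponents, the game is complete for **every** prefix if the body is unaffected by finite changes and the system is strongly connected and aperiodic (Theorem 3). This covers all Boolean combinations of formulas $\mathsf{GF}\chi$ and $\mathsf{FG}\chi$ on such systems. It includes the incompleteness example [1, Ex. 3], and an instance that no family of LTL prophecies can prove.

*Decidability and Lower Bounds.* Every instance won in the game of [1] is won against periodic opponents, and every instance won against periodic opponents is true. The new winning instances thus lie between two decidable sets. Nevertheless, we obtain the following classification (Theorems 4 and 5), where "contains" refers to subsequences.

| Quantifier prefix | Winning against periodic opponents |
|---|---|
| in $\exists^*\forall^*\exists^*\forall^*$ | decidable |
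| any other, i.e., contains $\forall\exists\forall\exists$ | $\Pi^0_2$-hard |
| contains $\forall\exists\forall\exists\forall\exists$ | $\Sigma^1_1$-hard |

*Scope.* Our results concern the proof power of the game and do not give a faster model checker. The additional wins need infinite memory, and there are none for safety bodies (Lemma 3). Proofs are given in the appendices.

## II. Preliminaries

*Kripke Structures.* A Kripke structure $\mathcal K$ has a finite set $S$ of states and an initial state $s_{\mathit{init}}\notin S$. Every state has a label in $2^{AP}$ and a nonempty set of successors in $S$. Paths are infinite and start in $s_{\mathit{init}}$ at position $0$.

The *free system* over $AP$ has $S=2^{AP}$ and allows all transitions into $S$. Each state in $S$ is its own label, and $s_{\mathit{init}}$ has label $\emptyset$.

*Lassos and Automata.* A *lasso* is a word of the form $uv^\omega$. We view a tuple of words as one word over the product alphabet, so it is a lasso iff all its components are. "Almost all" means all but finitely many. We write $\tau=^*\tau'$ if $\tau$ and $\tau'$ agree at almost all positions.

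Languages definable in LTL or in monadic second-order logic (MSO) are effectively $\omega$-regular and are recognized by deterministic parity automata (DPAs). Every nonempty $\omega$-regular language contains a lasso, which can be computed [6], [7].

*HyperLTL.* We consider formulas $\varphi=Q_1\pi_1\ldots Q_n\pi_n.\,\psi$ with $Q_p\in\{\forall,\exists\}$. The *body* $\psi$ is an LTL formula over indexed propositions $a_{\pi_p}$. We let variables range over the paths of $\mathcal K$ and evaluate $\psi$ on their labels.

Let $T_p$ be the set of $p$-tuples of paths that satisfy $Q_{p+1}\pi_{p+1}\ldots Q_n\pi_n.\,\psi$. Then $\mathcal K\models\varphi$ iff $T_0$ contains the empty tuple. Each $T_p$ is effectively $\omega$-regular [2]. Fixing some components to lassos preserves $\omega$-regularity, which gives the following standard fact.

**Lemma 1.** *Let $\tau$ be a $(p-1)$-tuple of lasso paths. If some path $\rho$ has $(\tau,\rho)\in T_p$, then some lasso path does. The same holds for $(\tau,\rho)\notin T_p$.*

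*The Verification Game.* The game of [1] has players $1,\ldots,n$. In each round $t\ge1$, they choose in this order the states $\tau_1(t),\ldots,\tau_n(t)$ of their paths. Player $p$ sees only $\tau_1,\ldots,\tau_p$.

A strategy for $p$ thus amounts to a *causal* map $f_p$ from $(p-1)$-tuples of paths to paths: position $t$ of the output depends only on positions $0,\ldots,t$ of the input. The existential players form the *coalition*, and the universal players are the *opponents*. A *profile* gives a strategy to each player on one side.

A coalition profile *beats* an opponent profile if the resulting tuple satisfies $\psi$. We write $\mathit{wins}(\mathcal K,\varphi)$ if some coalition profile beats all opponent profiles. A tuple is *consistent* with a coalition profile if $\tau_p=f_p(\tau_1,\ldots,\tau_{p-1})$ for all existential $p$.

## III. Verification Against Periodic Opponents

### A. Periodic Strategies

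Fix an effective enumeration of the tuples of lasso paths of each length. For a tuple $\tau$ of paths, let the *guess* $\gamma_t(\tau)$ be the first enumerated tuple that agrees with $\tau$ on positions $0,\ldots,t$. It exists because every finite path extends to a lasso.

If $\tau$ is a lasso, then $\gamma_t(\tau)=\tau$ for almost all $t$, since each earlier candidate is eventually refuted. This is Gold's identification by enumeration [8].

**Example 1.** Consider (Pred) on the free system over $\{a\}$. In round $t$, let player 2 play position $t+1$ of $\gamma_t(\tau_1)$. This strategy satisfies the body whenever $\tau_1$ is a lasso.

**Definition 1.** *A strategy is* periodic *if it maps every tuple of lassos to a lasso. We write $\mathit{wins}_{\mathrm{per}}(\mathcal K,\varphi)$ if some coalition profile beats all profiles of periodic strategies.*

Every finite-memory strategy is periodic. The coalition is unrestricted. However, if it plays a path that is not a lasso, then all later opponents are free to do the same.

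Call a tuple *admissible* if it consists of lassos, or if its first non-lasso component belongs to an existential player. In particular, a tuple is admissible if all its universal paths are lassos.

**Lemma 2.** *A coalition profile beats all periodic opponents iff every admissible tuple consistent with it satisfies $\psi$.*

### B. Soundness

**Theorem 1.** *For every $\mathcal K$ and $\varphi$,*
$$\mathit{wins}(\mathcal K,\varphi)\ \Longrightarrow\ \mathit{wins}_{\mathrm{per}}(\mathcal K,\varphi)\ \Longrightarrow\ \mathcal K\models\varphi .$$

**Remark 1.** For $\forall\exists$ formulas, the game of [1] has the same winner as the two-player game with full information [1, Lem. 3]. This equivalence fails against periodic opponents. A refuter who wins with full information has a positional strategy, which answers lassos with lassos. The gain in Example 1 therefore depends on the opponent being blind.

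### C. Limits of the Restriction

Fix a system and a prefix. A set of opponent profiles is *sound* if, for every body, the existence of a coalition profile that beats all its members implies that the formula holds.

**Theorem 2.**

*(a) Suppose that the states in $S$ have distinct labels. For every tuple $\tau$ of lasso paths, every sound set contains a profile that produces $\tau$ when the coalition blindly plays its components of $\tau$. Hence, for a prefix in $\forall^*\exists^*$, a coalition profile that beats a sound set also beats all periodic opponents.*

*(b) For a prefix outside $\forall^*\exists^*$, no countable set is sound on the free system over $\{a\}$.*

There are also two situations in which periodicity is of no help. A *safety* body is one for which every violation has a finite prefix all of whose extensions are violations.

**Lemma 3.** *Let a coalition profile beat all periodic opponents. If the profile has finite memory, or if $\psi$ is a safety body, then it beats all opponents.*

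## IV. Completeness for Tail Properties

A learner makes finitely many mistakes. We now identify instances in which such mistakes can always be repaired.

**Definition 2.** *A body is a* tail property *if its truth is unaffected by changing finitely many positions. A system is* recoverable *if, for every path $\tau$, every finite path from $s_{\mathit{init}}$ extends to a path $\tau'=^*\tau$.*

Boolean combinations of formulas $\mathsf{GF}\chi$ and $\mathsf{FG}\chi$, for arbitrary LTL formulas $\chi$, are tail properties. A system is recoverable if its graph on $S$ is strongly connected and aperiodic, since any two states are then joined by paths of all sufficiently large lengths. Strong connectivity and one self-loop suffice.

**Lemma 4.** *Let $\mathcal K$ be recoverable, and let $F$ be any map from $m$-tuples of lasso paths to paths. There is a causal map $f$ with $f(\tau)=^*F(\tau)$ for every $m$-tuple $\tau$ of lasso paths.*

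We apply this lemma to Skolem functions whose values are lassos. The players' paths then remain lassos, so later opponents remain learnable.

**Theorem 3.** *Let $\mathcal K$ be recoverable, and let $\varphi$ have an arbitrary prefix and a tail property as its body. Then $\mathit{wins}_{\mathrm{per}}(\mathcal K,\varphi)$ iff $\mathcal K\models\varphi$.*

**Example 2.** Neither hypothesis can be dropped.

The formula $\forall\pi_1.\exists\pi_2.\,\mathsf{XG}(a_{\pi_2}\leftrightarrow\mathsf Xa_{\pi_1})$ holds on the free system, and the coalition loses the game of [1]. By Lemma 3, it also loses against periodic opponents.

Next, take a system that can switch $a$ on at any time and never switches it off. The formula $\forall\pi_1.\exists\pi_2.\,(\mathsf{FG}a_{\pi_2}\leftrightarrow\neg\mathsf{FG}a_{\pi_1})$ holds. Against the lasso that never switches, player 2 must switch in some round. She then loses against the lasso that switches one round later.

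**Example 3.** Learning can succeed where all LTL prophecies fail. The free system over $\{a\}$ satisfies

$$\forall\pi_1.\exists\pi_2.\ \mathsf{GF}a_{\pi_1}\to\mathsf{FG}\big((a_{\pi_1}\to a_{\pi_2})\wedge(\neg a_{\pi_1}\to(a_{\pi_2}\leftrightarrow\mathsf X\neg a_{\pi_2}))\big).$$

Here $\pi_2$ must eventually report the parity of the distance to the next $a$ on $\pi_1$. Theorem 3 gives a win without prophecies.

In the prophecy game of [1], the opponent announces at each position the truth values of finitely many LTL formulas over $\pi_1$. Let $d$ bound their nesting depth of $\mathsf X$. Such formulas cannot distinguish words that differ only in the lengths of blocks of at least $d+1$ equal letters [9].

Fix a strategy for player 2. Let the opponent play $\{a\}\emptyset^{n_1}\{a\}\emptyset^{n_2}\cdots$ with $n_i\in\{d+1,d+2\}$, and announce truthfully. The announcements up to the first position of block $i$ do not depend on $n_i,n_{i+1},\ldots$. Thus $n_i$ can be chosen to contradict the report at that position, and player 2 errs infinitely often. The use of counting against LTL prophecies goes back to [3].

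## V. Decidability for $\exists^*\forall^*\exists^*\forall^*$

Let $u,x,y,z$ denote the four blocks of paths, any of which may be empty. Let $U,X,Y$ be the alphabets of state tuples for the first three blocks.

Construct a DPA $\mathcal B$ over $U\times X\times Y$, with states $Q$ and initial state $q_0$, that accepts $(u,x,y)$ iff

- $u$ is a tuple of paths, and
- if $x$ is a tuple of paths, then so is $y$, and $(u,x,y,z)$ satisfies $\psi$ for all tuples $z$ of paths.

The players who build $y$ may act on a wrong guess, provided that they can still answer every future. We capture this with an invariant. We write $u[t..]$ for the suffix of $u$ from position $t$.

**Definition 3.** *A* recovery invariant *for $u\in U^\omega$ is a sequence $W_0,W_1,\ldots\subseteq Q$ with $q_0\in W_0$ and the following property. For all $t$, all $q\in W_t$, and all $x\in X^\omega$, there is $y\in Y^\omega$ such that the run from $q$ on $(u[t..],x,y)$ is accepting and, for every $i$, is in $W_{t+i}$ after $i$ letters.*

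**Lemma 5.** *For a prefix in $\exists^*\forall^*\exists^*\forall^*$, $\mathit{wins}_{\mathrm{per}}(\mathcal K,\varphi)$ holds iff some $u$ has a recovery invariant. In that case, the coalition has computable winning strategies.*

**Theorem 4.** *For prefixes in $\exists^*\forall^*\exists^*\forall^*$, $\mathit{wins}_{\mathrm{per}}(\mathcal K,\varphi)$ is decidable. For every fixed $\forall^*\exists^*$ formula, the problem is in PSPACE. For some fixed $\forall\exists$ formula, it is PSPACE-complete.*

## VI. Undecidability Beyond $\exists^*\forall^*\exists^*\forall^*$

**Theorem 5.** *Fix a quantifier prefix. Deciding $\mathit{wins}_{\mathrm{per}}(\mathcal K,\varphi)$ for formulas with this prefix is*

*(a) $\Pi^0_2$-hard if the prefix contains $\forall\exists\forall\exists$, and*

*(b) $\Sigma^1_1$-hard if it contains $\forall\exists\forall\exists\forall\exists$.*

*Both bounds hold for free systems, with $AP$ part of the input.*

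By (a), the winning instances are not recursively enumerable. No system of finite, checkable certificates captures exactly these wins. Part (b) also constrains the strategies themselves.

**Corollary 1.** *For every prefix that contains $\forall\exists\forall\exists\forall\exists$, there is an instance that the coalition wins against periodic opponents, but not with any hyperarithmetical profile.*

### A. Counter Machines

A machine $M$ has finitely many control states and $k\ge2$ counters, which start at $0$. It has access to an oracle $A\subseteq\mathbb N$.

Its transition function is total and deterministic. It reads the control state, the set of zero counters, and whether the value of counter 2 is in $A$. It returns a control state and an update $\delta\in\{-1,0,1\}^k$ that does not decrement a zero counter. We call $M^A$ *unbounded* if counter 1 takes arbitrarily large values in its run.

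A counter machine can simulate an oracle Turing machine on inputs $0,1,2,\ldots$ in turn, and increment counter 1 after each termination [10]. Totality of Turing machines is $\Pi^0_2$-complete, and the existence of an oracle that makes a machine total is $\Sigma^1_1$-complete [11]. Hence:

- for machines that ignore the oracle, unboundedness is $\Pi^0_2$-hard;
- the existence of an $A$ with $M^A$ unbounded is $\Sigma^1_1$-hard.

### B. Encoding Runs

We first use the prefix $\forall x.\exists y.\forall z.\exists w$. The path $w$ repeats an initial part of the run of $M$. The path $x$ prescribes how far counter 1 must climb, $y$ bounds the counters, and $z$ compares their values.

The propositions are $\mathit{stop}$, $\mathit{goal}$, $\mathit{wall}$, $\mathit{test}$, $\mathit{head}$, $\mathit{bit}$, $\mathit{mark}_1,\ldots,\mathit{mark}_k$, and the control states. A position is a *goal* if $\mathit{goal}$ holds there on $x$, a *wall* if $\mathit{wall}$ holds there on $y$, and a *head* if $\mathit{head}$ holds there on $w$.

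Let $h_1<h_2<\cdots$ be the heads. *Segment* $j$ is the interval $[h_j,h_{j+1})$. It is *well-formed* if, on $w$, position $h_j$ carries exactly one control state $q_j$, and for each $i$ exactly one position $h_j+v_{j,i}$ of the segment carries $\mathit{mark}_i$. It then encodes the configuration $(q_j,v_{j,1},\ldots,v_{j,k})$. A well-formed segment is *final* if $h_j+v_{j,1}+1$ is a goal.

**Definition 4.** *The condition* Sim *requires infinitely many walls, heads, and final segments. It also requires the following for almost all $j$.*

- **(S1)** *Segment $j$ is well-formed, and no interval $(h_j,h_j+v_{j,i}]$ contains a wall.*
- **(S2)** *On $z$, $\mathit{test}$ has the same value at $h_j$ and $h_{j+1}$.*
- **(S3)** *If segment $j$ is final, then segment $j+1$ encodes the initial configuration.*
- **(S4)** *Otherwise, let $(q,\delta)$ be the transition for $q_j$, the set $\{i\mid v_{j,i}=0\}$, and the oracle answer given by $\mathit{bit}$ on $w$ at $h_j+v_{j,2}$. Then $q_{j+1}=q$. Moreover, for each $i$, $\mathit{test}$ has the same value on $z$ at $h_j+v_{j,i}+\delta_i$ and at $h_{j+1}+v_{j+1,i}$.*

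If one $w$ passes these tests for all lassos $z$, then the counter updates are eventually correct modulo any given number. If $y$ is a lasso, then the counters are bounded, so the updates are eventually exact.

### C. Audits

One obstacle remains: the player of $w$ sees $z$ and could adapt to the tests. We prevent this with an *audit*. At any time, $x$ may stop the simulation and ask the player of $y$, who does not see $z$, to repeat the last letter of $w$.

**Definition 5.** *The body $\psi_M$ requires the following.*

1. *If $\mathit{stop}$ first holds on $x$ at position $t+1$, then $y(t+1)$ and $w(t)$ have the same label.*
2. *If $x$ has no stop and infinitely many goals, then* Sim *holds, and* **(E)** *almost all heads are goals.*

For part (b), we use the prefix $\forall x'.\exists y'.\forall x.\exists y.\forall z.\exists w$. A second audit makes the oracle independent of $x$.

**Definition 6.** *The body $\psi'_M$ requires the following.*

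1. *If $\mathit{stop}$ first holds on $x'$ at position $t+1$, then $y'(t+1)$ and $w(t)$ agree on $\mathit{head}$ and $\mathit{bit}$.*
2. *If $x'$ has no stop, then $\psi_M$ holds with (E) replaced by* **(E′)**: *for almost all $j$, the paths $w$ and $y$ agree on $\mathit{bit}$ at every position $h_j+m$, $m\ge0$, such that $(h_j,h_j+m]$ contains no wall.*

Both bodies are first-order definable over $(\mathbb N,<)$, so they can be effectively translated into LTL [12].

**Lemma 6.** *On the free system, the following hold.*

*(a) If $M$ ignores its oracle, then the coalition wins for $\psi_M$ against periodic opponents iff $M$ is unbounded.*

*(b) The coalition wins for $\psi'_M$ against periodic opponents iff $M^A$ is unbounded for some $A$.*

## VII. Related Work

*Games for HyperLTL.* Coenen et al. [3] introduced game-based verification for $\forall^*\exists^*$. Completeness with $\omega$-regular prophecies was shown in [4] for that fragment and in [5] for all prefixes. Those results give finite-state strategies and apply to all instances. Theorem 3 applies to fewer instances, but leaves the system, the formula, and the observations of [1] unchanged.

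*Restricted Opponents.* Our guesses follow Gold [8]. That irreversible moves are the obstacle to learning a finite-state opponent appears in the work of Gilboa and Samet on repeated games [13]. Synthesis has been studied against environments with a given number of states [14] and against lassos of a given length [15]. Our opponents have no such bound.

*Resolving Nondeterminism.* For $\forall^*\exists^*$, a recovery invariant amounts to a subautomaton in which every state accepts every input. This is a case of semantic determinism [16]. Henzinger, Prakash, and Thejaswini [17] show that such a pruning is necessary for almost-sure resolvers. Our necessity argument follows the same pattern.

*Ultimately Periodic Quantification.* Bojańczyk et al. [18] proved that MSO with quantification over ultimately periodic sets is undecidable, by a reduction from MSO+U. From them we take the idea of expressing boundedness with an infinite periodic set. Their theorem allows unrestricted set quantifiers, whereas our players act online and in a fixed order. We therefore give a direct reduction, based on audits and modular comparisons.

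## VIII. Conclusion and Future Work

The soundness theorem of [1] holds against much weaker opponents. For tail properties on recoverable systems, this extends completeness from $\exists^*\forall^*$ to all prefixes. Decidability of the stronger game survives exactly for $\exists^*\forall^*\exists^*\forall^*$.

We have not proved matching upper bounds for the undecidable prefixes. It would also be useful to know whether interactive proofs can exploit the assumption that the opponents' paths are lassos.

## Appendix A: Soundness

**Proof of Lemma 2.** Every outcome against periodic opponents is admissible and consistent.

Conversely, let $\tau$ be admissible and consistent. We define a periodic strategy for each universal player $p$. If $\tau_p$ is a lasso, the strategy plays it blindly.

Otherwise, $(\tau_1,\ldots,\tau_{p-1})$ is not a lasso. The strategy follows $\tau_p$ as long as the observed paths agree with this tuple. After the first disagreement, it always moves to a fixed successor of its current state. Every lasso input disagrees at some point, so it yields a lasso output.

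The outcome against these strategies is $\tau$. ∎

**Proof of Theorem 1.** The first implication is immediate. For the second, suppose $\mathcal K\not\models\varphi$, and fix a coalition profile. We choose paths inductively such that $(\tau_1,\ldots,\tau_p)\notin T_p$. This holds for $p=0$.

If $p$ is existential, every choice of $\tau_p$ preserves the condition, and we take $\tau_p=f_p(\tau_1,\ldots,\tau_{p-1})$. If $p$ is universal, some choice preserves it. When all earlier paths are lassos, we choose a lasso by Lemma 1.

The resulting tuple is consistent and admissible, and it violates $\psi$. By Lemma 2, the profile does not beat all periodic opponents. ∎

**Proof of Theorem 2.** (a) LTL can define a single lasso trace, by fixing finitely many letters and requiring periodicity afterwards. Since labels are distinct, LTL can thus express $\pi_p=\tau_p$. Consider the body

> some $\pi_p$ differs from $\tau_p$, and the least such $p$ is universal.

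The formula is false, as witnessed by choosing $\tau_p$ for every universal variable. A coalition that blindly plays its components of $\tau$ satisfies the body in every outcome other than $\tau$. A sound set must therefore produce $\tau$.

For a prefix in $\forall^*\exists^*$, the opponents' paths do not depend on the coalition. So a sound set produces every tuple of universal lassos, and periodic opponents produce nothing else.

(b) Choose an existential $i$ and a universal $j>i$, and take the body $\mathsf{GF}(\mathsf Xa_{\pi_i}\leftrightarrow a_{\pi_j})$. The formula is false, because $\pi_j$ can negate the next value of $\pi_i$ at all positive positions.

Given a nonempty countable set, list its profiles as $g^0,g^1,\ldots$ so that each occurs infinitely often. All existential players other than $i$ play the empty label forever. In round $t+1$, player $i$ computes from her own past moves what player $j$ would play at position $t$ under $g^t$. She plays that letter.

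Against any profile $g$ in the set, the equivalence holds at every $t$ with $g^t=g$. So the coalition beats the whole set. ∎

**Proof of Lemma 3.** Suppose that some consistent tuple violates $\psi$.

If the profile has finite memory, then the consistent violating tuples form a nonempty $\omega$-regular language. It contains a lasso, which is admissible.

If $\psi$ is a safety body, take a finite prefix that witnesses the violation, and extend its universal paths to lassos. By causality, the consistent tuple with these universal paths has the same prefix. It is admissible and violates $\psi$.

Both cases contradict Lemma 2. ∎

## Appendix B: Completeness

**Proof of Lemma 4.** The map $f$ maintains a path as its *plan*. It selects a new plan in round $t$ if $t=1$ or $\gamma_t(\tau)\ne\gamma_{t-1}(\tau)$. The new plan extends the moves made so far and agrees with $F(\gamma_t(\tau))$ at almost all positions. Such a plan exists by recoverability. In every round $t$, the map outputs position $t$ of its plan.

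This map is causal. If $\tau$ is a lasso, the guesses stabilize at $\tau$. The output is then the last plan, which agrees with $F(\tau)$ at almost all positions. ∎

**Proof of Theorem 3.** One direction is Theorem 1. For the other, assume $\mathcal K\models\varphi$.

For an existential $p$ and a lasso tuple $\tau\in T_{p-1}$, use Lemma 1 to choose a lasso $F_p(\tau)$ with $(\tau,F_p(\tau))\in T_p$. Define $F_p$ arbitrarily on other lasso tuples. Let $f_p$ be the causal map from Lemma 4.

Let $\tau_1,\ldots,\tau_n$ be admissible and consistent with these maps. We show by induction that $(\tau_1,\ldots,\tau_p)$ is a lasso in $T_p$. This holds for $p=0$.

- If $p$ is universal, then $\tau_p$ is a lasso by admissibility. Membership in $T_p$ follows from the definition of $T_{p-1}$.
- If $p$ is existential, then $\tau_p=^*F_p(\tau_1,\ldots,\tau_{p-1})$, so $\tau_p$ is a lasso. Since $\psi$ is a tail property, replacing a path by one that agrees with it almost everywhere preserves membership in $T_p$.

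For $p=n$, we obtain that $\psi$ holds. Lemma 2 concludes the proof. ∎

## Appendix C: Decidability

**Proof of Lemma 5.** *From a win to an invariant.* A winning profile fixes the tuple $u$ and gives a causal map $g$ from $x$ to $y$. Extend $g$ causally to all of $X^\omega$ by outputting a fixed letter once $x$ stops being a prefix of a tuple of paths. For such $x$, the automaton $\mathcal B$ accepts $(u,x,g(x))$ by definition.

First, suppose that $u$ is not a lasso. Then all choices of $x$ and $z$ are admissible, so $\mathcal B$ accepts $(u,x,g(x))$ for every $x$. Let $W_t$ consist of the states reached after $t$ letters of these words. To continue from $q\in W_t$, take a history that reaches $q$ and keep applying $g$. This shows that $W$ is a recovery invariant.

Now suppose that $u$ is a lasso. We claim that $\mathcal B$ accepts $(u,x,g(x))$ for every lasso $x$. Otherwise, $x$ is a tuple of paths, and some $z$ violates $\psi$. If $g(x)$ is a lasso, then $z$ can be chosen as a lasso by Lemma 1. If it is not, then every $z$ is admissible. Either case contradicts Lemma 2.

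Let $W_t$ be the set of states $q$ for which some causal map $g'$ ensures that $(u[t..],x,g'(x))$ is accepted from $q$ for all lassos $x$. By the claim, $q_0\in W_0$.

Let $g'$ witness $q\in W_t$. The state reached after $i$ letters of any word $(u[t..],x,g'(x))$ lies in $W_{t+i}$. Indeed, we can continue to apply $g'$, and a finite word followed by a lasso is a lasso. So the condition of Definition 3 holds for all lassos $x$.

The set $W_t$ depends only on $u[t..]$, so $W$ is a lasso. For fixed $t$ and $q$, the words $x$ that fail the condition therefore form an $\omega$-regular language. This language contains no lasso, so it is empty.

*From an invariant to a win.* The pairs $(u,W)$ that satisfy Definition 3 are MSO-definable. If there is one, we can compute one that is a lasso. The word $u$ is a tuple of paths, since $\mathcal B$ accepts some word with first component $u$. The first block plays $u$.

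The players of the third block all run the following procedure. It maintains that the state $q_t$ reached after $t$ letters lies in $W_t$. At position $t$, it computes the guess $\hat x=\gamma_t(x)$. If $t=0$ or the guess has changed, it takes as its new plan a word $y$ given by Definition 3 for $t$, $q_t$, and $\hat x[t..]$. It then plays the letter that its plan prescribes for position $t$.

Since $\hat x(t)=x(t)$, we get $q_{t+1}\in W_{t+1}$. The moves are legal: the history, continued by the guess and the plan, is accepted by $\mathcal B$, and $\hat x$ is a tuple of paths. The possible plans form an effectively $\omega$-regular set, so we can compute a lasso among them. The strategies are thus computable.

In an admissible tuple, $x$ is a lasso because $u$ is. The guess and the plan therefore stabilize, and $\mathcal B$ accepts $(u,x,y)$. So $\psi$ holds for every $z$. ∎

**Proof of Theorem 4.** Decidability follows from Lemma 5 and the decidability of MSO.

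For a fixed $\forall^*\exists^*$ formula, $\mathcal B$ can be built in time polynomial in $\mathcal K$. As there is no block $u$, we may replace every $W_t$ by $W=\bigcup_tW_t$. We guess $W\ni q_0$, restrict $\mathcal B$ to $W$, and project away $Y$. It remains to check that the resulting automaton is universal from every state in $W$. After the standard polynomial translation to Büchi automata, this is in PSPACE [19].

For hardness, take a complete nondeterministic finite automaton over $\{0,1\}$ with initial state $r_0$. Its universality is PSPACE-hard [20]. We build a system with the following states:

- $(r,c)$ for each automaton state $r$ and $c\in\{0,1\}$, labeled $\{\mathit{one}\}$ if $c=1$ and $\emptyset$ otherwise;
- $\mathit{ok}$, labeled $\{\mathit{sep}\}$;
- $\mathit{bad}$, labeled $\{\mathit{sep},\mathit{err}\}$.

The state $(r,c)$ represents $r$, while $s_{\mathit{init}}$, $\mathit{ok}$, and $\mathit{bad}$ represent $r_0$. A state that represents $r$ has an edge to $(r',c)$ for each $c$-successor $r'$ of $r$. It also has an edge to $\mathit{ok}$ if $r$ is accepting, and to $\mathit{bad}$ otherwise.

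After removing unreachable states, the graph on $S$ is strongly connected and has a self-loop. So Theorem 3 applies to

$$\forall\pi_1.\exists\pi_2.\ \mathsf{FG}\big((\mathit{one}_{\pi_1}\leftrightarrow\mathit{one}_{\pi_2})\wedge(\mathit{sep}_{\pi_1}\leftrightarrow\mathit{sep}_{\pi_2})\wedge\neg\mathit{err}_{\pi_2}\big).$$

If the automaton is universal, then $\pi_2$ can follow an accepting run on each finite block between separators, and any run on an infinite last block. If it rejects a word $v$, let $\pi_1$ repeat $v$ followed by a separator. Every eventually matching $\pi_2$ then visits $\mathit{bad}$ infinitely often. So the coalition wins iff the automaton is universal. ∎

## Appendix D: Undecidability

**Proof of Lemma 6.** We treat both bodies together and use Lemma 2 throughout. For $\psi_M$, we set $A=\emptyset$.

### From an unbounded run to a win

Let $M^A$ be unbounded. For every lasso path $x$, we define target paths $\hat y(x)$ and $\hat w(x)$.

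If the body is $\psi_M$ and $x$ has infinitely many goals, let $r$ be a goal from which $x$ is periodic. In all other cases, let $r=0$. The heads of $\hat w(x)$ are
$$h_j=r+j!\qquad(j\ge1).$$
At position $h_j+m$ of segment $j$, the proposition $\mathit{bit}$ holds on $\hat w(x)$ iff $m\in A$. If $x$ has finitely many goals, no other propositions hold on either target.

Suppose that $x$ has infinitely many goals. For every modulus, $h_j$ is congruent to $r$ for almost all $j$. Hence the distance from $h_j$ to the first later goal is eventually a constant $N\ge1$. For $\psi_M$, condition (E) also follows.

Let $C_0,\ldots,C_L$ be the run of $M^A$ up to the first configuration in which counter 1 equals $N-1$. Let $P$ exceed all counter values in these configurations. We complete the targets as follows.

- Every segment $j$ of $\hat w(x)$ of length at least $P$ encodes $C_{j\bmod(L+1)}$.
- The walls of $\hat y(x)$ are the positive positions congruent to $r$ modulo $P$.
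- On $\hat y(x)$, $\mathit{bit}$ holds at $t\ge1$ iff $((t-r)\bmod P)\in A$.

The path $\hat y(x)$ is a lasso. For large $j$, segment $j$ is final iff it encodes $C_L$, and the first wall after $h_j$ is $h_j+P$. This gives (S1), (S3), and (E′), as well as infinitely many final segments.

Let $z$ be any lasso. For large $j$, we have $z[h_j..]=z[h_{j+1}..]$, which gives (S2). The oracle answers are correct, and $v_{j+1,i}=v_{j,i}+\delta_i$ for non-final segments, which gives (S4). So the targets satisfy Sim for every lasso $z$.

We now define the strategies. At position $t$, the players of $y$ and $w$ play position $t$ of $\hat y(\gamma_t(x))$ and $\hat w(\gamma_t(x))$, respectively. The one exception is the first stop on $x$, where the player of $y$ repeats the previous label of $w$. She can do so because $w$ depends only on $x$.

For $\psi'_M$, the values of $\mathit{head}$ and $\mathit{bit}$ on $w$ do not depend on $x$. So the player of $y'$ can answer the first stop on $x'$. She plays the empty label at all other positions. Thus all required audits succeed.

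Finally, consider an admissible consistent tuple without stops on $x$ or $x'$. If present, $x'$ and $y'$ are lassos. Therefore $x$ is a lasso, and $y=^*\hat y(x)$ and $w=^*\hat w(x)$. In particular, $y$ is a lasso, and so is $z$. The conditions Sim, (E), and (E′) are unaffected by finite changes. Hence the body holds.

### From a win to an unbounded run

Fix a winning profile. For $\psi'_M$, let $x'$ carry only empty labels, which also fixes $y'$. Call $x$ *active* if it is a lasso with no stop and infinitely many goals.

*Step 1: For active $x$, the path $w$ does not depend on $z$.*

Fix $z$ and $t$. Let $x^t$ agree with $x$ up to position $t$ and carry $\{\mathit{stop}\}$ forever after. Let $z^t$ be a lasso that agrees with $z$ up to $t$. The consistent tuple with these universal paths is admissible, so it passes the audit.

By causality, its fourth path agrees with $w$ at position $t$. So the label of $w(t)$ is the answer that the player of $y$ gives on $x^t$ at position $t+1$. This answer does not depend on $z$.

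For $\psi'_M$, apply the same argument to a stop on $x'$, replacing both $x$ and $z$ by lassos after position $t$. It shows that $\mathit{head}$ and $\mathit{bit}$ on $w$ depend on neither $x$ nor $z$.

*Step 2: For active $x$ and every $P\ge1$, the residue $h_j\bmod P$ is eventually constant.*

Sim holds for every lasso $z$, and $y$ and $w$ are the same in all these plays. In particular, there are infinitely many heads. For $0\le r<P$, let $z_{P,r}$ carry $\mathit{test}$ exactly at the positive positions congruent to $r$ modulo $P$. For almost all $j$, condition (S2) holds for all $P$ of these paths simultaneously. Hence $h_{j+1}\equiv h_j\pmod P$ for almost all $j$.

*Step 3: For active $x$, the path $y$ is a lasso.*

Otherwise, every choice of $z$ is admissible. Let $z$ carry $\mathit{test}$ exactly at the heads $h_j$ with even $j$. By Step 1, this choice does not change the heads. So (S2) fails for all $j$, a contradiction.

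*Step 4: Choosing the goals and the oracle.*

Fix $N\ge1$. We choose an active $x$ whose goals are the positive positions of one residue class modulo $N$, such that almost all heads are goals. For $\psi_M$, any class works by (E). For $\psi'_M$, the heads do not depend on $x$, and we take the class in which they eventually lie by Step 2.

For $\psi'_M$, define
$$A=\{m\mid \mathit{bit}\text{ holds on }w\text{ at }h_j+m\text{ for almost all }j\}.$$
By Step 1, this set does not depend on $x$ or $N$.

By Steps 2 and 3, the suffix $y[h_j..]$ is the same for almost all $j$. Let $d$ be the distance from such a head to the first later wall. For each $m<d$, condition (E′) shows that $\mathit{bit}$ on $w$ at $h_j+m$ is eventually constant. It therefore eventually indicates whether $m\in A$. By (S1), we have $v_{j,2}<d$ for almost all $j$. So almost all oracle answers in (S4) are correct for $A$.

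*Step 5: Decoding the run.*

The path $y$ is a lasso with infinitely many walls, so the gaps between walls are bounded. By (S1), there is $B$ with $v_{j,i}\le B$ for all $i$ and almost all $j$. Let $P=B+2$.

For almost all non-final $j$, conditions (S2) and (S4) hold for all paths $z_{P,r}$ simultaneously. Thus
$$h_j\equiv h_{j+1}\quad\text{and}\quad h_j+v_{j,i}+\delta_i\equiv h_{j+1}+v_{j+1,i}\pmod P.$$
Both $v_{j,i}+\delta_i$ and $v_{j+1,i}$ lie in $[0,B+1]$, so they are equal. Hence segment $j+1$ encodes the successor, under $M^A$, of the configuration in segment $j$.

Take two consecutive final segments that are sufficiently late. By (S3), the segments after the first, up to and including the second, encode an initial part of the run of $M^A$. In the last of them, both $h_j$ and $h_j+v_{j,1}+1$ are goals. So $v_{j,1}\ge N-1$. Since $N$ was arbitrary, $M^A$ is unbounded. ∎

**Proof of Theorem 5.** For the prefixes $\forall\exists\forall\exists$ and $\forall\exists\forall\exists\forall\exists$, combine Lemma 6 with the hardness facts in Section VI-A.

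For a longer prefix, choose an occurrence of the pattern and let the body ignore all other variables. In the first direction of Lemma 6, let the additional existential players play only empty labels. In an admissible play without stops on $x$ or $x'$, all paths up to $z$ are then still lassos.

In the second direction, fix the additional universal paths to carry only empty labels. Every tuple used in Steps 1–5 remains admissible. Either all its universal paths are lassos, or $z$ is the only exception and is preceded by the non-lasso $y$. ∎

**Proof of Corollary 1.** Consistency, admissibility, and satisfaction of $\psi$ are arithmetical conditions on a profile and a tuple of paths. By Lemma 2, being a winning profile is therefore $\Pi^1_1$.

By Kleene's theorem, $\Pi^1_1$ is closed under existential quantification over hyperarithmetical functions [21]. If every winning instance had a hyperarithmetical winning profile, the winning instances would thus form a $\Pi^1_1$ set. No $\Pi^1_1$ set is $\Sigma^1_1$-hard, which contradicts Theorem 5(b). ∎
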